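\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Secure Logistic Regression on Shared Data with a Nearly Optimal Number of Products and Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parties who hold additive shares of a data set can fit a logistic regression using only secure sums and products. The error bound of Nardi, Fienberg and Hall calls for on the order of $1/\epsilon$ products per case and iteration to come within $\epsilon$ of the maximum likelihood estimate. With $T=\log\log(1/\epsilon)$, the best combination of existing tools known to us uses on the order of $T^2$ products per case and $T^2$ rounds. For fixed dimension and conditioning we give (1) a deterministic protocol with $O(T\log T)$ products per case and $O(T)$ rounds, and (2) a proof that $\Omega(T)$ products per case and $\Omega(T)$ rounds are necessary. The lower bound on operations persists when divisions and comparisons are allowed. Both results hold for $2^{-n}\le\epsilon\le n^{-2}$, where $n$ is the number of cases. They determine the number of rounds up to a constant factor, and the number of products up to a factor $\log\log\log(1/\epsilon)$.\\

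{\bf Keywords:} Algebraic complexity; Logistic regression; Lower bounds; Secure multiparty computation.
\end{abstract}

\section{Introduction}

Agencies that may not pool their records can still analyze them jointly, by computing on secret shares. Adding shared values is cheap, whereas multiplying them requires an exchange of messages. A logistic regression estimate is not a polynomial in the data, so a protocol built from these operations can only approximate it. We ask what a prescribed accuracy costs.

Nardi, Fienberg and Hall \cite{nfh} gave two protocols for this task. The first replaces the logistic function by an empirical distribution function, and its error bound is of order $L^{-1/2}$ with $L$ comparisons per case and iteration. The second uses only sums and products, and follows the logistic function by Euler steps of size at most $\tau$. Their main result for it is
\begin{equation}\label{eq:old}
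\|\beta-\hat\beta\|_2\le 2Rc\tau/\hat\lambda_{\min}.
\end{equation}
Here $\hat\beta$ is the maximum likelihood estimate, $R$ bounds the covariates, $\hat\lambda_{\min}$ bounds the Fisher information from below, and $c$ is a constant. The cost of an iteration grows like $1/\tau$, and the number of iterations is not bounded.

Later protocols use piecewise polynomials \cite{secureml,agarwal} or Fourier series \cite{boura}. Zhou et al.\ \cite{zhou} prove convergence of encrypted gradient descent with a polynomial in place of the logistic function, with an iteration bound polynomial in $1/\epsilon$. One does better by combining Newton's method with fast function evaluation \cite{ps,ahrendt,bm}. We have not seen these combinations stated for logistic regression, but they are the appropriate benchmark. The following table compares the resulting bounds for fixed dimension and conditioning. Throughout,
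\[
T=\lceil\log_2\log_2(1/\epsilon)\rceil .
\]
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Method & Operations per case & Rounds\\ \hline
Bound (\ref{eq:old}), for each iteration & $O(1/\epsilon)$ & $O(1/\epsilon)$\\
Newton with Paterson--Stockmeyer evaluation \cite{ps} & $O(2^{T/2})$ & $O(T^2)$\\
Newton with Ahrendt's exponential, using divisions \cite{ahrendt} & $O(T^3)$ & $O(T^3)$\\
Newton with multipoint evaluation \cite{bm} & $O(T^2)$ & $O(T^2)$\\ \hline
Theorem \ref{thm:upper} & $O(T\log T)$ & $O(T)$\\
Theorem \ref{thm:lower} & $\Omega(T)$ & $\Omega(T)$\\ \hline
\end{tabular}
\end{center}

Our first theme is the protocol. Newton's method takes $T$ iterations, and a fresh evaluation of the logistic function costs on the order of $T$ products per case. We avoid fresh evaluations by reusing the exponentials of earlier Newton steps. Recent steps are tiny and need only short Taylor polynomials. Older steps need long ones, but they can be merged into blocks and processed while the iteration continues.

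Our second theme is the lower bound. The degree method of Strassen \cite{strassen}, Baur and Strassen \cite{bs} and Ben-Or \cite{benor} concerns exact computation. Cucker and Grigoriev \cite{cg} treat approximations of piecewise polynomial functions. Here the target is a single analytic function of $n$ variables, and the gradient of an approximation need not be close to the true gradient. We show instead that every approximation, after a suitable function is subtracted, has many local maxima.

To fix notation, let $\sigma(a)=1/(1+e^{-a})$ and let the cases be $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i=1,\dots,n$. Write $X$ for the design matrix and $f$ for the negative log-likelihood divided by $n$. Its gradient and Hessian are
\begin{equation}\label{eq:gh}
g(\beta)=\frac1n\sum_i x_i\{\sigma(x_i^\top\beta)-y_i\},\qquad
H(\beta)=\frac1n\sum_i\sigma(x_i^\top\beta)\{1-\sigma(x_i^\top\beta)\}x_ix_i^\top .
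\end{equation}
Scalar functions act on vectors element-wise, and $\circ$ is the element-wise product. Unmarked norms are Euclidean or spectral.

Section \ref{sec:model} specifies the cost model and Section \ref{sec:prim} the primitives. Section \ref{sec:protocol} presents the protocol, Section \ref{sec:lower} the lower bound, and Section \ref{sec:security} the security guarantees. The longer proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

\subsubsection*{Setting}

As in \cite{nfh}, the parties hold additive shares of $X$ and $y$. We rescale so that $R=1$. For a public number $\kappa$, call the data \emph{admissible} if $\|x_i\|\le1$ for all $i$, the estimate $\hat\beta$ exists, and
\[
H(\hat\beta)\succeq\kappa^{-1}I .
\]
Thus $\kappa$ plays the role of $R^2/\hat\lambda_{\min}$. Admissibility forces $d\le n$ and $\kappa\ge4d$. It also gives $\|\hat\beta\|\le\sqrt\kappa$, because $\hat\beta^\top H(\hat\beta)\hat\beta\le\sup_a a^2\sigma'(a)<1$. We assume no sampling model and no starting value.

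\section{Secure Multi-Party Computation and Its Cost}\label{sec:model}

We treat secure arithmetic on the combined data as a black box. An affine combination of shared values with public coefficients is computed locally. We call it a \emph{sum} and do not charge for it. A \emph{product} multiplies two shared values, and products are the measure of cost used in \cite{nfh}. A \emph{round} is a layer of products performed simultaneously, so the number of rounds is the multiplicative depth.

The theorems are stated for real arithmetic. Lemma \ref{lem:round} shows that fixed-point numbers with $O(\log(n/\epsilon)+\log^2\kappa)$ bits suffice for the protocol. We count operations, not bits. Protocols that apply nonlinear functions to individual shares or masked values, or that use special correlated randomness as in \cite{boura,agarwal}, lie outside this model.

Implied constants are absolute unless stated otherwise.

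\section{Primitives}\label{sec:prim}

\subsection{Inverting Numbers and Matrices}

We use the classical Newton--Schulz step, for numbers and for matrices:
\begin{equation}\label{eq:schulz}
A^+=2A-AHA,\qquad I-A^+H=(I-AH)^2 .
\end{equation}

\subsection{Evaluating a Polynomial at Many Shared Values}

The next lemma is known \cite{strassen,bm}, and multipoint evaluation has been used under encryption, for example in \cite{dumas}. We recall the transposed algorithm of \cite{bls}, to exhibit its depth and the absence of divisions.

\begin{lem}\label{lem:batch}
Let $m$ be a power of two with $2\le m\le2n$. A public polynomial $\sum_{j<m}c_jz^j$ can be evaluated at $n$ shared values with $O(n\log m)$ products in $O(\log m)$ rounds.
\end{lem}
\begin{proof}
Two shared polynomials of degree at most $r$ can be multiplied with $2r+1$ products in one round, by evaluation and interpolation at public nodes. Pad the input with zeros and split it into groups $z_1,\dots,z_m$. Arrange each group in a balanced binary tree. Working upward, compute $\Pi_S(t)=\prod_{i\in S}(1-z_it)$ at every node $S$. At the root, compute $1/\Pi_S$ modulo $t^m$ by (\ref{eq:schulz}), doubling the order at each step. This inversion takes $O(m)$ products.

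For a polynomial $u$ of degree less than $|S|$, put $\Lambda_S(u)=\sum_{j<m}c_j[t^j](u/\Pi_S)$, where $[t^j]$ extracts a coefficient. At the root, the values $\Lambda_S(t^a)$ are sums of known values. If $S$ has children $S'$ and $S''$, then $\Lambda_{S'}(t^a)=\Lambda_S(t^a\Pi_{S''})$. So all the values at $S'$ come from one convolution of length $O(|S|)$. At a leaf, $\Lambda_{\{i\}}(1)=\sum_jc_jz_i^j$. Each level costs $O(m)$ products and $O(1)$ rounds.
\end{proof}

We apply this to $\exp_m(z)=\sum_{j<m}z^j/j!$. For $|z|\le1/2$ and $m\ge2$, both $\exp_m(z)$ and $e^z$ lie in $[1/2,2]$, and they differ by at most $|z|^m$. Hence
\begin{equation}\label{eq:taylor}
|\log\exp_m(z)-z|\le2|z|^m .
\end{equation}

\subsection{Evaluating the Logistic Function Once}

\begin{lem}\label{lem:sigma}
Let $m$ be as in Lemma \ref{lem:batch}, $B\ge1$ and $0<\eta<1$. For shared $a\in[-B,B]^n$, each entry of $\sigma(a)$ can be computed to within $\eta2^{-m}$ with a total of $O(n\log(mB/\eta))$ products in $O(\log(mB/\eta))$ rounds.
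\end{lem}
\begin{proof}
Take the least $J$ with $\rho=B2^{-J}\le\eta/(4B)$. For each entry start from $(u,v)=(\exp_m(a2^{-J})/3,\,1/3)$, so that $u+v\in[1/2,1]$. Repeat $J$ times:
\[
s=u^2+v^2,\qquad (u,v)\leftarrow(u^2,v^2)\sum_{j<8}(1-s)^j .
\]
Since $s\in[1/8,1]$, the new value of $u+v$ is $1-(1-s)^8\in[1/2,1]$. Each repetition squares $u/v$. By (\ref{eq:taylor}), we finish with $|\log(u/v)-a|\le2B\rho^{m-1}\le2\eta2^{-m}$. As $\sigma'\le1/4$, the ratio $u/(u+v)$ is within $\eta2^{-m-1}$ of $\sigma(a)$. Starting from $1$, iteration (\ref{eq:schulz}) inverts $u+v$ to relative error $\eta2^{-m-1}$ in $O(\log(m+\log(1/\eta)))$ steps.
\end{proof}

\section{A Protocol for Logistic Regression}\label{sec:protocol}

Let $K=C_*\kappa^2$ for a sufficiently large absolute constant $C_*$, and set
\[
e_k=2^{-2^k}/K,\qquad\text{so that}\qquad e_{k+1}=Ke_k^2 .
\]
A starting phase (Lemma \ref{lem:start}) produces $\beta_0$ within $e_0$ of $\hat\beta$, and an approximate inverse $A_0$ of $H(\beta_0)$. We apply Lemma \ref{lem:sigma} with $m=2^T$, $B=2\sqrt\kappa$ and $\eta=K^{-2}$, obtaining $\hat\sigma$ with
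\begin{equation}\label{eq:anchor}
\|\hat\sigma-\sigma(X\beta_0)\|_\infty\le e_{T-1}^2 .
\end{equation}
After this the logistic values are only updated, by means of the identity
\begin{equation}\label{eq:add}
\sigma(a+\delta)=\frac{\sigma(a)e^\delta}{1+\sigma(a)(e^\delta-1)} .
\end{equation}
The idea of carrying these values along with the parameter comes from \cite{nfh}.

\subsection{Reusing Earlier Exponentials}

We need $\exp\{X(\beta_k-\beta_0)\}$ at iteration $k$. Splitting an exponent into pieces of rapidly decreasing size is the idea of Brent's bit-burst method \cite{bz}. Our pieces become known one at a time, so we group them dyadically, as in dynamic data structures \cite{bentley} and relaxed power series arithmetic \cite{vdh}.

A \emph{block} is an interval $[i,j]\subseteq[0,T-1]$ whose length $h=j-i\in\{1,2,4,\dots\}$ divides the integer $i$. As soon as $\beta_j$ is available, the parties begin to compute
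\begin{equation}\label{eq:W}
W_{ij}=\exp_m\{X(\beta_j-\beta_i)\},\qquad m=2^{\min(4h,T)},
\end{equation}
by Lemma \ref{lem:batch}. They do not wait for the result.

\begin{lem}\label{lem:blocks}
For $k\le T-1$, the interval $[0,k]$ splits into at most $2\log_2(k+1)$ blocks, each satisfying
\[
h\le k+1-j\qquad\text{and}\qquad k+1-i\le4h .
\]
\end{lem}
\begin{proof}
Put $t_s=2^s(\lfloor(k+1)/2^s\rfloor-1)$ for $0\le s\le\lfloor\log_2(k+1)\rfloor$. This sequence runs from $k$ to $0$, and $2^s\le k+1-t_s<2^{s+1}$. So $t_s-t_{s+1}$ is a positive multiple of $2^s$ smaller than $3\cdot2^s$. Cut $[t_{s+1},t_s]$ into one or two blocks of length $2^s$.
\end{proof}

The first inequality will ensure that $W_{ij}$ is ready in time, and the second that it is accurate enough. Let $E_k$ be the element-wise product of the $W_{ij}$ over these blocks, multiplied from left to right, with $E_0=1$.

\subsection{The Coupled Iteration}

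Start with $w_0=1\in\mathbb R^n$. For $k=0,\dots,T-1$ compute
\begin{equation}\label{eq:iter}
\begin{aligned}
\tilde D&=1+\hat\sigma\circ(E_k-1),\\
w'&=w_k\circ(2-\tilde D\circ w_k),\qquad w_{k+1}=w'\circ(2-\tilde D\circ w'),\\
\tilde\sigma&=\hat\sigma\circ E_k\circ w_{k+1},\\
A_{k+1}&=2A_k-A_k\tilde HA_k,\\
\beta_{k+1}&=\beta_k-A_{k+1}\tilde g .
\end{aligned}
\end{equation}
Here $\tilde g$ and $\tilde H$ are given by (\ref{eq:gh}) with $\tilde\sigma$ in place of $\sigma(X\beta)$. The output is $\beta_T$.

\begin{thm}\label{thm:upper}
Let $2^{-n}\le\epsilon\le1/16$. The protocol is a sequence of sums and products that depends only on $(n,d,\kappa,\epsilon)$. On all admissible data it returns $\beta_T$ with $\|\beta_T-\hat\beta\|\le\epsilon$. It uses
\[
O\big(nT(d^2+\log T)+nd^2\sqrt\kappa\log^2\kappa\big)\ \text{products}
\quad\text{and}\quad
O\big(T+\sqrt\kappa\log^2\kappa\big)\ \text{rounds}.
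\]
\end{thm}

The costs of accuracy and of conditioning are added, whereas in (\ref{eq:old}) they are multiplied. Appendix \ref{app:upper} proves the error bound. We prove the counts here.

\subsection{Computation and Communication Complexity}

Note that $2^T\le2n$, so Lemma \ref{lem:batch} applies throughout. The starting phase accounts for the terms in $\kappa$, and (\ref{eq:anchor}) takes $O(n(T+\log\kappa))$ products in $O(T+\log\kappa)$ rounds.

There are at most $T/h$ blocks of length $h$, each costing $O(nh)$ products. There are $O(\log T)$ lengths, so the blocks cost $O(nT\log T)$ in all. Each $E_k$ costs $O(n\log T)$. The rest of an iteration, including the formation of $X\beta_k$, costs $O(nd^2+d^3)=O(nd^2)$.

For the rounds, let $W_{ij}$ take at most $C_1h$ rounds once $\beta_j$ is known, and let (\ref{eq:iter}) take $C_2$ rounds once $E_k$ is known. Put $C=C_1+C_2+1$. Suppose that for every $j\le k$ the triple $(\beta_j,A_j,w_j)$ is ready $Cj$ rounds after the iteration begins. A factor $W_{ij}$ of $E_k$ passes through at most $k+1-j$ multiplications. By Lemma \ref{lem:blocks}, $E_k$ is therefore ready by round
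\[
\max_{j\le k}\{Cj+(C_1+1)(k+1-j)\}\le Ck+C_1+1 .
\]
The next triple is then ready by round $C(k+1)$. By induction the whole iteration takes $O(T)$ rounds.

\section{Limits on the Cost of Any Protocol}\label{sec:lower}

For the lower bound we enlarge the model. An \emph{arithmetic algorithm} is deterministic and may use arbitrary real constants. Sums are free. Each \emph{operation} is a product, a division by a nonzero value, or a comparison $h\ge0$ on whose outcome the algorithm may branch. This includes piecewise polynomial methods and data-dependent stopping rules. It also includes both protocols of \cite{nfh}, the first for any fixed draw of its logistic variables.

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\le n/4$, $\kappa\ge256d$ and $2^{-n}\le\epsilon\le n^{-2}$. An arithmetic algorithm that returns $\hat\beta$ to within $\epsilon$ on all admissible data performs at least $cnT$ operations on some admissible data set. If it uses only sums and products, it also takes at least $cT$ rounds.
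\end{thm}

The degree of the output as a polynomial yields only $\Omega(T)$ products in total. The content of the theorem is the factor $n$: however the work is shared among the cases, each costs $\Omega(T)$. The proof is in Appendix \ref{app:lower}.

For $d=1$ and fixed $\kappa$, the order $nT$ is attained. A function analytic on a compact interval has polynomial approximations whose error decreases geometrically in the degree \cite[Theorem 8.2]{trefethen}. So $\sigma$ and $\sigma'$ can be replaced on $[-2\sqrt\kappa,2\sqrt\kappa]$, with error $e_{T-1}^2$, by polynomials of degree $m=O(2^T)=O(n)$. The power sums $\sum_ix_i^j$, $j\le m+2$, cost $O(nT)$ products, since within each group of Lemma \ref{lem:batch} they are the coefficients of $-t\Pi_S'/\Pi_S$. Given these and $\sum_ix_iy_i$, each pair $\tilde g,\tilde H$ costs $O(m)$ products. The last two lines of (\ref{eq:iter}) then converge as in Lemma \ref{lem:local}.

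\section{Security Guarantees}\label{sec:security}

The sequence of operations is public, and every intermediate value remains shared. If the fixed-point arithmetic is secure against semi-honest parties, composition \cite{goldreich} shows that the parties learn only the output. There are no convergence tests, so the iteration counts released in \cite{nfh} are not released here.

An approximation can itself reveal more than the exact answer. Feigenbaum et al.\ \cite{feigenbaum} identify this problem and discuss masking the error with noise. Let each party add to its output share an independent uniform vector in $[-\delta,\delta]^d$. On admissible data, and given the draws of all parties but one, the result is within total variation distance $\sqrt d\,\epsilon/(2\delta)$ of $\hat\beta$ plus the same noise. A distance of $2^{-s}$ is thus obtained with $\epsilon=2^{-s}\delta/\sqrt d$. This is a reason to want $\epsilon$ far below the sampling error. In the range of Theorem \ref{thm:upper}, the cost per case grows with $s$ only as $\log s\,\log\log s$.

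\section{Conclusion}

For fixed $d$ and $\kappa$ in the range of Theorem \ref{thm:lower}, fitting a logistic regression by sums and products takes $\Theta(T)$ rounds, and between $\Omega(nT)$ and $O(nT\log T)$ products. We have removed the factor $\log T$ only for $d=1$. We have not optimized the dependence on $d$ and $\kappa$, and the lower bound does not cover algorithms that may fail with some probability on each data set. The results are asymptotic, and we make no claim about running times at ordinary machine precision.

\appendix
\section{Theoretical Validity of the Protocol}\label{app:upper}

From $|\sigma''|\le\sigma'\le1/4$ we have $H\preceq I/4$ and, as in Bach \cite{bach},
\begin{equation}\label{eq:stable}
e^{-\|v\|}H(\beta)\preceq H(\beta+v)\preceq e^{\|v\|}H(\beta),\qquad
\|H(\beta+v)-H(\beta)\|\le\|v\| .
\end{equation}

\subsection{The Starting Value}

We use the decreasing ridge penalties of Marteau-Ferey, Bach and Rudi \cite{mbr}, with a schedule that does not depend on the data.

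\begin{lem}\label{lem:start}
With $O(nd^2\sqrt\kappa\log^2\kappa)$ products in $O(\sqrt\kappa\log^2\kappa)$ rounds, one can compute $\beta_0$ and $A_0$ such that $\|\beta_0-\hat\beta\|\le e_0$ and $\|I-A_0H(\beta_0)\|\le\sqrt{e_0}$.
\end{lem}
\begin{proof}
Let $g_\mu$, $H_\mu$ and $b_\mu$ be the gradient, Hessian and minimizer of $f(\beta)+\mu\|\beta\|^2/2$. Then $\|b_\mu\|\le\|\hat\beta\|\le\sqrt\kappa$, and $H_\mu$ also satisfies (\ref{eq:stable}). With $v=\beta-b_\mu$ and $r=\|v\|>0$, integration along the segment gives
\begin{equation}\label{eq:loc}
g_\mu(\beta)^\top v\ge\frac{1-e^{-r}}r\,v^\top H_\mu(b)v\qquad\text{for both }b=\beta\text{ and }b=b_\mu .
\end{equation}
We maintain the condition
\begin{equation}\label{eq:dec}
\|H_\mu(\beta)^{-1/2}g_\mu(\beta)\|\le\sqrt\mu/8 ,
\end{equation}
which holds at $\beta=0$, $\mu=4$. By (\ref{eq:loc}) it implies $1-e^{-r}\le1/8$, so $\|\beta\|\le\sqrt\kappa+1/7$.

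Write $\mathsf H=H_\mu(\beta)$ and $\Delta=-\mathsf H^{-1}g_\mu(\beta)$, so that $\|\Delta\|\le1/8$. Compute $\beta^+$ within $\mu/500$ of $\beta+\Delta$, and put $\mu^+=(1-1/(100\sqrt\kappa))\mu$. By (\ref{eq:stable}),
\[
\|\mathsf H^{-1/2}g_\mu(\beta+\Delta)\|\le(e^{1/8}-1)\sqrt\mu/8\le0.017\sqrt\mu .
\]
The error in $\beta^+$ adds at most $0.01\sqrt\mu$, since $\mu I\preceq H_\mu\preceq5I$. The change of penalty adds at most $0.02\sqrt\mu$, since $\|\beta^+\|\le2\sqrt\kappa$. Also $H_{\mu^+}(\beta^+)\succeq0.99e^{-0.14}\mathsf H\succeq0.86\,\mathsf H$. The new left side of (\ref{eq:dec}) is thus at most $0.06\sqrt\mu<\sqrt{\mu^+}/8$.

Stop when first $\mu\le(8K\kappa)^{-2}$, which takes $O(\sqrt\kappa\log\kappa)$ steps, and call the result $\beta_0$. Then
\[
\|g(\beta_0)\|\le\sqrt{5\mu}/8+2\mu\sqrt\kappa\le1/(8K\kappa).
\]
Inequality (\ref{eq:loc}) with zero penalty and $b=\hat\beta$ gives $1-e^{-\|\beta_0-\hat\beta\|}\le1/(8K)$. Hence $\|\beta_0-\hat\beta\|\le e_0$.

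Throughout, $1/\mu\le\kappa^{O(1)}$. Each step therefore needs the logistic values only to within an inverse power of $\kappa$, and Lemma \ref{lem:sigma} with $m=2$ supplies them. The computed Hessian is symmetric with spectrum in $[\mu/2,5]$. Starting from $I/5$, iteration (\ref{eq:schulz}) inverts it accurately enough in $O(\log\kappa)$ steps. So one Newton step costs $O(nd^2+(n+d^3)\log\kappa)$ products and $O(\log\kappa)$ rounds. The same procedure gives $A_0$, because $H(\beta_0)\succeq I/(2\kappa)$.
\end{proof}

\subsection{Convergence of the Coupled Iteration}

Let $D_k=1+\sigma(X\beta_0)\circ(\exp\{X(\beta_k-\beta_0)\}-1)$ be the exact denominator in (\ref{eq:add}).

\begin{lem}\label{lem:local}
For $0\le k\le T$,
\[
\|\beta_k-\hat\beta\|\le e_k,\qquad
\|I-A_kH(\beta_k)\|\le\sqrt{e_k},\qquad
\|1-D_k\circ w_k\|_\infty\le\sqrt{e_k}.
\]
\end{lem}
\begin{proof}
The case $k=0$ follows from Lemma \ref{lem:start} and $D_0=1$. Assume the bounds up to some $k<T$. The implied constants below do not depend on $C_*$.

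For a block $[i,j]$ used in $E_k$ we have $\|X(\beta_j-\beta_i)\|_\infty\le2e_i\le1/2$. Lemma \ref{lem:blocks} shows that $m\ge2^{k+1-i}$ in (\ref{eq:W}). The exponents telescope, so (\ref{eq:taylor}) gives
\[
\|\log E_k-X(\beta_k-\beta_0)\|_\infty
\le2\sum_{i<k}(2e_i)^{2^{k+1-i}}
=2\cdot2^{-2^{k+1}}\sum_{i<k}(2/K)^{2^{k+1-i}}\le e_k^2 .
\]
With (\ref{eq:anchor}), this yields $\tilde D=D_k+O(e_k^2)$ in each entry. The entries of $D_k$ lie in $[1/2,2]$, so $w_k$ is bounded and
\[
1-\tilde D\circ w_{k+1}=(1-\tilde D\circ w_k)^4=O(e_k^2).
\]
By (\ref{eq:add}), $\|\tilde\sigma-\sigma(X\beta_k)\|_\infty=O(e_k^2)$. Using (\ref{eq:stable}) and $g(\hat\beta)=0$, we obtain
\[
\tilde H=H(\beta_k)+O(e_k^2),\qquad
\tilde g=H(\beta_k)(\beta_k-\hat\beta)+O(e_k^2).
\]

Since $\|H(\beta_k)^{-1}\|\le2\kappa$, we have $\|A_k\|\le4\kappa$. Since $\kappa e_k\le1$, it follows that $\|I-A_k\tilde H\|=O(\sqrt{e_k})$. Now (\ref{eq:schulz}) gives $\|A_{k+1}\|=O(\kappa)$ and $\|I-A_{k+1}H(\beta_k)\|=O(e_k)$. Therefore
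\[
\beta_{k+1}-\hat\beta=\{I-A_{k+1}H(\beta_k)\}(\beta_k-\hat\beta)+O(\kappa e_k^2)=O(\kappa e_k^2).
\]
For large $C_*$ its norm is at most $e_{k+1}$. Then $\|\beta_{k+1}-\beta_k\|\le2e_k$, so $H$ and $D$ change by $O(e_k)$. The other two quantities at $k+1$ are consequently $O(\kappa e_k)$. For large $C_*$ they are at most $\sqrt{C_*}\,\kappa e_k=\sqrt{e_{k+1}}$.
\end{proof}

As $e_T\le\epsilon$, this completes the proof of Theorem \ref{thm:upper}.

\subsection{Fixed-Point Arithmetic}

\begin{lem}\label{lem:round}
Theorem \ref{thm:upper} remains true if all constants and values are rounded to fixed-point numbers with $O(\log(n/\epsilon)+\log^2\kappa)$ bits.
\end{lem}
\begin{proof}
For a large constant $C$, the two preceding proofs tolerate an extra error $\epsilon^2\kappa^{-C}/T$ in each line of an iteration and in each output of a subroutine. A single line has values and error amplification at most $(n\kappa)^{O(1)}$. It remains to bound these inside the subroutines.

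We use Lemma \ref{lem:batch} with $|z_i|\le1$ and $|c_j|\le1$. Choose equally spaced nodes in $[-1,1]$, so that evaluation and interpolation in degree $r$ have norm $2^{O(r)}$. All values are then $2^{O(m)}$. A stage of degree $r$ in the ascent or the inversion handles polynomials whose absolute coefficients sum to at most $\binom{m+r}r^{O(1)}$, and amplifies errors by a factor of that form. A stage of the descent amplifies the error in $\Lambda_S$ by $2^{O(r)}$, and adds at most $2^{O(m)}$ times the errors in the $\Pi_S$ and the new rounding errors. The product of $\binom{m+r}r\le(2em/r)^r$ over $r=1,2,4,\dots,m$ is $2^{O(m)}$. So the total amplification is $2^{O(m)}\le\epsilon^{-O(1)}$.

The rest of Lemma \ref{lem:sigma}, and each product $E_k$, has $O(T+\log\kappa)$ stages with bounded values. A matrix inversion has $O(\log\kappa)$ stages, with norms and dimension at most $\kappa^{O(1)}$. Their amplification is at most $2^{O(T+\log^2\kappa)}$.
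\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

A case with a single covariate $x$ and response $1$ contributes $\psi(x)=x\sigma(-x)$ to the score at $\beta=1$. Its derivative is
\[
\phi(x)=\psi'(x)=\frac{1+e^x-xe^x}{(1+e^x)^2}.
\]
We construct a curve of degree $O(m)$ that crosses the graph of $\phi$ steeply at $M=m^2$ points. With $p$ free cases, these crossings force at least $(M/e)^p$ solutions of a polynomial system whose degree is $2^{O(s+p)}m^p$, where $s$ is the number of operations. Here $m\ge2$ is any integer.

\subsection{An Auxiliary Curve}

Let $\mathcal V$ be the $M$-dimensional space of real polynomials in $(x,\xi)$ of degree less than $m$ in each variable. The next lemma rests on a transcendence measure. Sharper estimates of this kind are known for the exponential curve \cite{cp}, but a crude one is enough here.

\begin{lem}\label{lem:lagrange}
There are $t_1,\dots,t_M\in[0,1/2]$ and $L_1,\dots,L_M\in\mathcal V$, with coefficients of size at most $e^{O(m^7)}$, such that $L_j(t_k,\phi(t_k))=1\{j=k\}$.
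\end{lem}
\begin{proof}
Let $U\in\mathcal V$ have largest absolute coefficient $1$, and put $E(x)=(1+e^x)^{2m}U(x,\phi(x))$. The function $\phi$ has infinitely many complex poles, and the leading coefficient of $U$ in $\xi$ vanishes at only finitely many of them. Hence $E\not\equiv0$.

The function $E$ is a combination of the $x^ae^{bx}$ with $0\le a<2m$ and $0\le b\le2m$. So it solves a linear differential equation with constant coefficients, of order $r=2m(2m+1)$. Consequently the linear map $U\mapsto(E^{(j)}(0))_{j<r}$ is injective. Its matrix in the monomial basis has integer entries. Since $|E|\le e^{O(m)}$ on the complex unit disc, these entries are at most $r!\,e^{O(m)}=e^{O(m^3)}$. Cramer's rule for a nonsingular $M\times M$ submatrix shows that some Taylor coefficient of $E$ of index below $r$ has size at least $e^{-O(m^5)}$.

Let $0<\delta\le1/2$. By Lagrange interpolation at $r$ equally spaced points, the Taylor polynomial of degree $r-1$ reaches size $\delta^{r-1}e^{-O(m^5)}$ on $[0,\delta]$. The remainder there is at most $\delta^re^{O(m)}$. Taking $\delta=e^{-Cm^5}$ with $C$ large gives
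\begin{equation}\label{eq:measure}
\max_{0\le x\le1/2}|U(x,\phi(x))|\ge e^{-O(m^7)} .
\end{equation}
Choose the $t_j$ to maximize the absolute determinant of the matrix of monomials evaluated at the points $(t_j,\phi(t_j))$. The maximum is positive by (\ref{eq:measure}). By Cramer's rule and maximality, the Lagrange polynomials satisfy $|L_j(x,\phi(x))|\le1$ on $[0,1/2]$. Now (\ref{eq:measure}) bounds their coefficients.
\end{proof}

\begin{lem}\label{lem:curve}
Fix constants $C_0,\rho_0>0$. There are a polynomial $Q(x,\xi)$ of total degree at most $4m$, a radius $e^{-O(m^7)}\le\rho\le\rho_0$, and real analytic functions $G_j$ on $(t_j-2\rho,t_j+2\rho)$ with the following properties. The $t_j$ are more than $2\rho$ apart, $G_j(t_j)=0$, and
\[
G_j(t_j+u)\ge\phi(t_j)u+(C_0+1)u^2,\qquad
Q(x,G_j'(x))=0,\qquad Q_\xi(x,G_j'(x))\ne0 .
\]
\end{lem}
\begin{proof}
Put $\gamma=4(C_0+1)$ and
\[
Q(x,\xi)=\sum_jL_j(x,\xi)^2\{\xi-\phi(t_j)-\gamma(x-t_j)\}.
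\]
At $(t_j,\phi(t_j))$ we have $Q=0$ and $(Q_x,Q_\xi)=(-\gamma,1)$. The second derivatives of $Q$ on $[-2,2]^2$ are at most $e^{O(m^7)}$. For $\rho=e^{-Cm^7}$ with $C$ large, both $Q_\xi$ and $-Q_x/\gamma$ therefore lie in $[3/4,5/4]$ on the rectangle $|x-t_j|\le2\rho$, $|\xi-\phi(t_j)|\le8\gamma\rho$.

By the implicit function theorem, the branch of $Q=0$ through the center crosses this rectangle from left to right, with slope in $[\gamma/2,2\gamma]$. Let $G_j$ be its integral from $t_j$. Then $G_j'(t_j)=\phi(t_j)$ and $G_j''\ge2(C_0+1)$. Finally, $L_j(x,\phi(x))$ has derivative at most $e^{O(m^7)}$ on $[0,1/2]$ and changes by $1$ between $t_j$ and $t_k$. This gives the separation.
\end{proof}

\subsection{The Hard Data Sets}

Assume $M\le n/6$, and put $p=M\lfloor n/(6M)\rfloor\in[n/12,n/6]$. Place three groups of $p$ cases on the first coordinate axis:
\begin{itemize}
\item free covariates $x=(x_1,\dots,x_p)$, with response $1$;
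\item covariate $1/2$, with response $1$;
\item covariate $z$, with response $0$, where $z\sigma(z)=\psi(1/2)+M^{-1}\sum_j\psi(t_j)$.
\end{itemize}
Such a $z\in[0,1]$ exists, because the right side lies in $[0,1/2]$. At each other standard basis vector place $\lfloor n/(4d)\rfloor$ pairs of cases with responses $0$ and $1$. All remaining cases have covariate zero. The likelihood separates by coordinates, and each coordinate after the first has estimate $0$ and information at least $1/(16d)$. Write $\hat b(x)$ for the first coordinate of $\hat\beta$.

An \emph{arrangement} is a vector $x^*\in\mathbb R^p$ in which every $t_j$ occurs $p/M$ times. There are at least $(M!)^{p/M}\ge(M/e)^p$ arrangements.

\begin{lem}\label{lem:expand}
There are absolute constants $C_0,\rho_0>0$ and a number $J^*\in[n/256,n]$ such that, for every arrangement $x^*$ and every $\|u\|\le\rho_0$, the data with $x=x^*+u$ are admissible and
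\[
\Big|J^*\{\hat b(x)-1\}-\sum_i\phi(x_i^*)u_i\Big|\le C_0\|u\|^2 .
\]
\end{lem}
\begin{proof}
The score in the first coordinate is
\[
S(x,b)=\sum_ix_i\sigma(-bx_i)+\tfrac p2\sigma(-b/2)-pz\sigma(bz).
\]
For $0\le b\le2$, the second group ensures that $J=-\partial_bS\ge p\sigma'(1)/4\ge n/256$. Also $J\le n$. By the choice of $z$,
\[
S(x^*+u,1)=\sum_i\phi(x_i^*)u_i+O(\|u\|^2)=O(\sqrt n\,\|u\|).
\]
For small $\rho_0$ the root thus lies in $[0,2]$, the data are admissible, and $|\hat b-1|=O(\|u\|/\sqrt n)$. The value $J^*=J(x^*,1)$ is the same for all arrangements. By the mean value theorem, $S(x,1)=J(x,\bar b)(\hat b-1)$ for some $\bar b$ between $1$ and $\hat b$. Finally,
\[
|J(x,\bar b)-J^*|=O(\|u\|_1+n|\bar b-1|)=O(\sqrt n\,\|u\|),
\]
so replacing $J(x,\bar b)$ by $J^*$ changes the product by $O(\|u\|^2)$.
\end{proof}

\subsection{Counting Critical Points}

We use B\'ezout's inequality: a system with equally many polynomial equations and complex unknowns has at most as many isolated solutions as the product of its degrees \cite[\S12.3]{fulton}. Apply Lemma \ref{lem:curve} with the constants of Lemma \ref{lem:expand}.

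\begin{lem}\label{lem:count}
Suppose $n\epsilon\le\rho^2/4$. If an arithmetic algorithm has error at most $\epsilon$ and performs at most $s$ operations on all admissible data, then $s\ge\frac p4\log_2(m/22)$. If it uses only sums and products, it takes at least $\log_2(m/11)$ rounds.
\end{lem}
\begin{proof}
\emph{Restricting to one path.} Insert a test of the sign of the denominator before each division. There are at most $2^s$ computation paths, each with at most $s$ products and divisions and at most $s$ tests. Fix a path, and let $\mathcal A$ be the set of arrangements that follow it.

The path is described by conditions $h\ge0$ or $h>0$, where we make the conditions on denominators strict. Choose $\eta_0>0$ so that each strict condition holds on the finite set $\mathcal A$ in the form $h-\eta_0\ge0$, and replace it by that form. Call the resulting conditions $h_1\ge0,\dots,h_q\ge0$. For $0\le\eta<\eta_0$ let
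\[
Z_\eta=\{x:h_l(x)\ge-\eta\text{ for all }l\}.
\]
Reading the conditions in order, each denominator is bounded away from zero before it is used. So $Z_\eta$ is closed, and all formulas on the path are analytic near it. The set $Z_0$ contains $\mathcal A$, and its points follow the path. Let $\tilde b(x)$ be the path's formula for the first output coordinate.

\emph{One critical point for each arrangement.} Let $x^*\in\mathcal A$, with $x_i^*=t_{j(i)}$, and let $\mathcal B$ be the closed ball of radius $\rho$ about $x^*$. Different arrangements have disjoint balls. Define
\[
\Psi(x)=J^*\{\tilde b(x)-1\}-\sum_iG_{j(i)}(x_i).
\]
Lemmas \ref{lem:curve} and \ref{lem:expand} give $\Psi(x)\le n\epsilon-\|x-x^*\|^2$ on $Z_0\cap\mathcal B$, and $\Psi(x^*)\ge-n\epsilon\ge-\rho^2/4$. Thus $\Psi\le-3\rho^2/4$ on $Z_0\cap\partial\mathcal B$. By compactness, $\Psi<-\rho^2/2$ on $Z_\eta\cap\partial\mathcal B$ for small $\eta>0$. For all sufficiently small $\mu>0$ and $\theta\in\mathbb R^p$, the function
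\begin{equation}\label{eq:barrier}
\Psi(x)+\mu\sum_l\log(h_l(x)+\eta)+\theta^\top x
\end{equation}
therefore attains its maximum over $Z_\eta\cap\mathcal B$ in the open ball, at a point where every $h_l>-\eta$. This is a critical point. By Sard's theorem applied to the gradient, for almost every $\theta$ all such critical points have nonsingular Hessian. Since $\mathcal A$ is finite, one choice of $\eta,\mu,\theta$ serves for all $x^*\in\mathcal A$.

\emph{A common polynomial system.} Introduce a variable $v_k$ for the result of each product or division. It is defined by a quadratic equation $c_k(x,v)=0$, of the form $v_k-ab=0$ or $v_kb-a=0$, with $a,b$ affine in $x$ and the earlier variables. Both $\tilde b$ and the $h_l$ are affine in $(x,v)$. With further variables $\nu_l,\omega_k,\xi_i$, put
\[
\mathcal L=J^*\tilde b+\theta^\top x+\sum_l\nu_lh_l+\sum_k\omega_kc_k
\]
and consider the square system
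\begin{equation}\label{eq:system}
c_k=0,\qquad\nu_l(h_l+\eta)=\mu,\qquad\nabla_v\mathcal L=0,\qquad
\xi=\nabla_x\mathcal L,\qquad Q(x_i,\xi_i)=0 .
\end{equation}
This system does not depend on the arrangement. The $\omega_k$ are the adjoint variables of Baur and Strassen \cite{bs}.

Near any of the critical points found above, $\partial c/\partial v$ is triangular with nonzero diagonal. So the first four groups of equations determine $v,\nu,\omega,\xi$ as holomorphic functions of $x$. By the chain rule, $\xi_i-G_{j(i)}'(x_i)$ is then the $i$th partial derivative of (\ref{eq:barrier}). Since $Q_\xi\ne0$, the last group is locally equivalent to $\xi_i=G_{j(i)}'(x_i)$, that is, to the vanishing of this gradient. The Hessian is nonsingular, so the critical point gives an isolated complex solution of (\ref{eq:system}).

The system has at most $3s+p$ equations of degree at most $2$, and $p$ of degree at most $4m$. Hence $|\mathcal A|\le8^s(8m)^p$. Summing over paths,
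\[
(m^2/e)^p\le16^s(8m)^p ,
\]
which proves the first claim because $8e<22$.

\emph{Rounds.} With only sums and products there is a single path, and after $r$ rounds $\tilde b$ is a polynomial of degree at most $2^r$. The same critical points are isolated solutions of the $p$ equations $Q(x_i,J^*\partial_i\tilde b(x)+\theta_i)=0$. Each has degree at most $4m2^r$. So $(m^2/e)^p\le(4m2^r)^p$, and $4e<11$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $m=\lfloor c_1(\log(1/\epsilon))^{1/7}\rfloor$ for a small absolute constant $c_1$. Since $\epsilon\le n^{-2}$, the integer $m$ tends to infinity with $n$, and $n\epsilon\le\sqrt\epsilon\le\rho^2/4$ for large $n$. Since $\epsilon\ge2^{-n}$, we also have $M\le n/6$ for large $n$. Lemma \ref{lem:count} now applies, with $p\ge n/12$ and $\log_2m=T/7-O(1)$.
\end{proof}

\end{document}
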